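# Minimax error of meta-learners for multi-valued treatments, with or without overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for meta-learners of Conditional Average Treatment Effects (CATEs) usually multiply the model dimension $p$ by the inverse of the overlap constant $r_{\min}$. We show that this product is in general not the optimal rate. In the multi-valued treatment model of Acharki et al. (2023), we prove finite-sample upper and lower bounds for every basis. For polynomials of degree $q$ in $d$ independent log-concave covariates, and for linear functions of arbitrary log-concave covariates, the bounds match for all dimensions, sample sizes, numbers of treatments and levels of overlap. With $K+1$ equally frequent treatments and no overlap at all, the minimax error has order $\min\{1,K(d+K^2)^q/n\}$. The T- and X-learners attain the optimal rate. The asymptotic variances of the M- and DR-learners do not, even with exact nuisance functions. The main tool is a dimension-free extension of the Carbery–Wright inequality to every eigenvalue of a conditional Gram matrix.

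## 1. Introduction

When a treatment has many levels, each level is observed on a small part of the population. This affects CATE estimation in two ways. Each group contains few units, and those units may occupy a narrow region of the covariate space. The first difficulty is measured by the smallest treatment probability $\rho$. The second is usually measured by the lower bound $r_{\min}\le\rho$ on the propensity score.

Acharki et al. (2023) study both parameters in a linear model with $p$ basis functions. Their main result, Theorem 5.4, bounds the entries of the asymptotic covariance matrix of three learners:

- $\mathcal O(r_{\min}^{-1-\epsilon})$ for the M-learner;
- the same quantity times the outcome-model errors for the DR-learner;
- $\mathcal O(K^2\sum_{l\ne k}\mathrm{err}(\hat\mu_{t_l}))$ for the X-learner.

Their Theorem 5.3 gives $\mathcal O(1/\rho)$ for the T-learner, with a proof that takes the Gram matrix of each group to be close to that of the population. These bounds are asymptotic and do not track $p$. They come without a lower bound, so they leave open how much confounding really costs.

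**Contributions.** First, we prove a finite-sample bound for the X- and T-learners that includes the cost of estimating the outcome models, together with a minimax lower bound (Theorem 5.3).

Second, and this is the main result, we determine the minimax error for polynomial models jointly in $n,d,K,\rho$ and $r_{\min}$, with no logarithmic gap (Theorem 5.4). For linear models and equally frequent treatments, the rate is
$$\frac1n\Big(Kd+\frac{m_*}{\max(r_{\min},K^{-3})}\Big),$$
where $m_*$ is explicit and at most of order $\log(eK)$. Poor overlap is therefore added to the dimension term instead of multiplying it.

Third, we show that the M- and DR-learners do pay the product $p/r_{\min}$ (Proposition 5.6).

## 2. Related work

**Meta-learners and overlap.** Binary meta-learners are analysed by Künzel et al. (2019), Curth and van der Schaar (2021) and Kennedy (2023). Kim (2026) obtains the rate $p/(nr_{\min})$, up to logarithms, for a $p$-dimensional CATE. That result allows nonparametric outcome models and an operator version of overlap. Its lower bound uses a constant propensity, for which $\rho=r_{\min}$, so it does not separate rarity from confounding. Kramer et al. (2026) give minimax rates for mean potential outcomes when the number of treatments grows.

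**Covariate shift and truncation.** Ma et al. (2023) treat bounded density ratios. For a fixed pair of distributions, Ge et al. (2024) identify the parametric risk with the trace of a ratio of information matrices. Our problem requires the worst case of such a trace over all assignment mechanisms.

Without overlap, the usual tool is the inequality of Carbery and Wright (2001), as in Daskalakis et al. (2018), Kalavasis et al. (2024) and, for treatment effects, Cai et al. (2025). Applied to the within-group rate $p/(n\rho)$, the transfer inequality of Kalavasis et al. costs a factor $\rho^{-2q}$. The best order we can extract from these works is therefore
$$\frac{p}{n\max(r_{\min},\rho^{2q+1})}.\tag{1}$$
Theorem 5.4 improves (1) by a factor that can be as large as $p$.

**Vector-valued anti-concentration.** The closest precursor of Theorem 5.5(a) is Theorem 4.2 of Bhaskara et al. (2019). It concerns Gaussian inputs and loses powers of the dimension, which our application cannot afford. Related small-ball estimates are due to Hu and Paouris (2024) and Kosov and Zhukova (2026). We know of no earlier version of Theorem 5.5(b).

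Sections 3 and 4 describe the problem and the learners. Section 5 states and discusses the results. All proofs are in the appendices.

## 3. Problem setting

We observe $n$ independent copies of $(X,T,Y)$. The covariate $X\in\mathbb R^d$ has law $Q$, the treatment $T$ takes values in $\{t_0,\dots,t_K\}$ with $K\ge1$, and $Y=Y(T)$. Write
$$r(t,x)=\mathbb P(T=t\mid X=x),\qquad \mu_t(x)=\mathbb E[Y(t)\mid X=x],\qquad \tau_k=\mu_{t_k}-\mu_{t_0}.$$

**Assumption 3.1 (Unconfoundedness).** For each $t$, $Y(t)$ and $\mathbf 1\{T=t\}$ are independent given $X$.

**Assumption 3.2 (Frequency and overlap).** For all $t$ and $x$, $\mathbb P(T=t)\ge\rho>0$ and $r(t,x)\ge r_{\min}$, where $0\le r_{\min}\le\rho\le1/(K+1)$.

The value $r_{\min}=0$ is allowed and includes deterministic assignment. We write $\|\cdot\|$ for the $L^2(Q)$ norm and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm.

## 4. Meta-learners for multi-valued treatments

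We use the learners of Acharki et al. (2023). Every regression is ordinary least squares (OLS) on a basis $f=(f_1,\dots,f_p)^\top$.

### 4.1 Direct plug-in meta-learners

The **T-learner** fits $\hat\mu_t$ within each group and returns $\hat\mu_{t_k}-\hat\mu_{t_0}$.

### 4.2 Pseudo-outcome meta-learners

Let $w_k=\mathbf 1\{T=t_k\}/\hat r(t_k,X)-\mathbf 1\{T=t_0\}/\hat r(t_0,X)$. The **M-, DR- and X-learners** regress on $f(X)$ the variables
$$\begin{aligned}
Z_k^M&=w_kY,\\
Z_k^{DR}&=\hat\mu_{t_k}(X)-\hat\mu_{t_0}(X)+w_k\,(Y-\hat\mu_T(X)),\\
Z_k^X&=\hat\mu_{t_k}(X)-\hat\mu_{t_0}(X)+(2\cdot\mathbf 1\{T=t_k\}-1)(Y-\hat\mu_T(X)).
\end{aligned}$$

Unless stated otherwise, the X-learner uses the T-learner's $\hat\mu_t$, fitted on the same sample. The residuals are then orthogonal to $f$ within every group. The two learners therefore coincide whenever the Gram matrices of groups $t_k$ and $t_0$ are invertible.

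## 5. Theoretical analysis of the minimax error

**Assumption 5.1.** For every $t$, $\mu_t=f^\top\beta_t$ with $|\beta_t|\le B$. The basis is orthonormal in $L^2(Q)$, and $\operatorname{Var}(Y\mid X,T)\le\sigma^2$.

Orthonormality is only a normalization, since OLS does not depend on it. Fix $\kappa>0$ such that $Q(|v^\top f|\ge2\kappa)\ge2\kappa$ for every unit vector $v$. Such a $\kappa$ exists for every basis, by compactness.

**Assumption 5.2 (Polynomial models).** The basis spans the polynomials of degree at most $q\ge1$, and $Q$ has a log-concave density. If $q\ge2$, the coordinates of $X$ are independent after some invertible affine transformation.

This covers Legendre polynomials on a cube and Hermite polynomials of correlated Gaussian covariates. Here $p\asymp d^q$.

For fixed $Q$ and $f$, define the minimax error
$$\mathcal R_n=\inf_{\hat\tau}\ \sup\ \frac1K\sum_{k=1}^K\mathbb E\|\hat\tau_k-\tau_k\|^2,$$
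where the supremum is over all laws satisfying Assumptions 3.1, 3.2 and 5.1. The results below also hold for each $k$ separately.

For a probability measure $\nu$, let $\lambda_1(\nu)\le\dots\le\lambda_p(\nu)$ be the eigenvalues of $G_\nu=\int ff^\top d\nu$. For $0<\alpha\le1$, put
$$\ell_i(\alpha)=\inf\{\lambda_i(\nu):d\nu/dQ\le1/\alpha\}\in[0,1].$$
This is the smallest possible $i$th eigenvalue in a group that contains a fraction $\alpha$ of the population. Set
$$\Gamma=\sum_{i=1}^p\frac1{r_{\min}+\rho\,\ell_i(\rho/4)},\qquad \Gamma_-=\max_{i\le p}\frac{i}{r_{\min}+\rho\,\ell_i(\rho)}.$$

**Theorem 5.3 (Any basis).** *There is $C=C(\kappa)$ such that, for all $n$,*
$$\frac1{16}\min\Big\{B^2,\frac{\sigma^2\Gamma_-}n\Big\}\le\mathcal R_n\le C\min\Big\{B^2,\frac{(\sigma^2+B^2)\Gamma}n\Big\}.$$
*The T- and X-learners, projected onto the $L^2(Q)$ ball of radius $2B$, satisfy the upper bound. Without projection, with probability at least $1-C\Gamma/n$, they satisfy*
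$$\mathbb E\big[\|\hat\tau_k-\tau_k\|^2\mid(X_i,T_i)_{i\le n}\big]\le C\sigma^2\Gamma/n.$$

Note that $\Gamma\le p/r_{\min}$ always. To state the exact rate, let
$$\eta=\max\Big(\frac{r_{\min}}\rho,\rho^2\Big),\qquad m_*=\min\Big\{d,\frac{\log(e/\rho)}{\log(e/\eta)}\Big\}\in\Big[\frac12,\log\frac e\rho\Big],$$
$$\Psi=\frac{d^q}\rho+\frac{m_*\,d^{q-1}}{\max(r_{\min},\rho^3)}+\sum_{j=2}^q\frac{d^{q-j}}{\max(r_{\min},\rho^{2j+1})}.$$

**Theorem 5.4 (Exact rate).** *Under Assumption 5.2, there are $c,C>0$ depending only on $q$ such that, for all $n,d,K,\rho$ and $r_{\min}$,*
$$c\min\Big\{B^2,\frac{\sigma^2\Psi}n\Big\}\le\mathcal R_n\le C\min\Big\{B^2,\frac{(\sigma^2+B^2)\Psi}n\Big\}.$$
*In particular, $\mathcal R_n\asymp\min\{1,\Psi/n\}$ for fixed $q,\sigma,B$. The projected T- and X-learners attain this rate without knowing $\rho$, $r_{\min}$ or the propensity score.*

The proof rests on the following inequality.

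**Theorem 5.5 (Spectral Carbery–Wright inequality).** *Under Assumption 5.2, the following hold for $0<\alpha\le1$, with constants depending only on $q$.*

*(a) For every integer $m\ge1$ and every $i\ge Cm\,d^{q-1}$, we have $\ell_i(\alpha)\ge c\alpha^{C/m}$.*

*(b) For $1\le j<q$ and $i\ge Cd^{q-j-1}$, we have $\ell_i(\alpha)\ge c\alpha^{2j}$. Also $\ell_1(\alpha)\ge c\alpha^{2q}$.*

*(c) For each integer $1\le m\le(d+1)/2$, some $i\ge cm\,d^{q-1}$ has $\ell_i(\alpha)\le C\alpha^{2/m}$. For each $1\le j\le q$, some $i\ge cd^{q-j}$ has $\ell_i(\alpha)\le C\alpha^{2j}$.*

The bound on $\ell_1$ is the classical inequality.

We finally consider fixed nuisance functions, as in Acharki et al. (2023). When $\mathbb E[Z_k\mid X]=\tau_k(X)$, the asymptotic covariance of the OLS coefficients is $\mathbf C/n$, where $\mathbf C=\mathbb E[ff^\top(Z_k-\tau_k)^2]$. Write $e_t=\hat\mu_t-\mu_t$.

**Proposition 5.6.** *Let $r_{\min}>0$ and $\hat r=r$, and let the $\hat\mu_t$ be fixed. Then $\mathbb E(Z_k-\tau_k)^2$ is at most*

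- $2(B^2+\sigma^2)/r_{\min}$ *for the M-learner;*
- $(\|e_{t_k}\|^2+\|e_{t_0}\|^2+2\sigma^2)/r_{\min}$ *for the DR-learner;*
- $\sigma^2+3(\|e_{t_k}\|^2+\|e_{t_0}\|^2+\mathbb E\,e_T(X)^2)$ *for the X-learner.*

*If $Q$ is atomless, some law in the model has $\operatorname{tr}\mathbf C\ge\sigma^2p/(2r_{\min})$ for both the M- and DR-learners.*

For a bounded basis, these elementary upper bounds remove the exponent $\epsilon$ and the factor $K^2$ from the earlier theorem.

**Sketch of the proofs.** For Theorem 5.3, we follow the trace of the inverse Gram matrix as units are added, and we use Assouad's method for the lower bound. For Theorem 5.5, we show that if many polynomials are small on a common set, their leading coefficient tensor is close to low rank. This gives (a). It also shows that the derivatives up to order $j$ are rarely all small. Restriction to random curves then gives the exact exponent in (b). Summing over the eigenvalues gives Theorem 5.4.

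### 5.1 General comments and insights

**No overlap.** For $r_{\min}=0$ and $\rho=1/(K+1)$, we have
$$\Psi\asymp K(d+K^2)^q.$$
A balanced randomized trial has $\Psi\asymp Kd^q$. The worst unconfounded assignment thus needs the same order of sample size as a randomized trial exactly when $K=\mathcal O(\sqrt d)$. The order of this threshold does not depend on the degree.

**Size of the improvement.** Table 1 compares the rates. In its last row the gain is of order $p$.

*Table 1. Order of $n$ times the error, for $\rho=1/(K+1)$.*

| Regime | Earlier bound (1) | Minimax rate |
|---|---|---|
| $r_{\min}\asymp K^{-1}$ | $Kd^q$ | $Kd^q$ |
| $r_{\min}\asymp K^{-2}$ | $K^2d^q$ | $Kd^{q-1}(d+K)$ |
| $r_{\min}=0$ | $K^{2q+1}d^q$ | $K(d+K^2)^q$ |
| $r_{\min}=0$, $K^2\asymp d$ | $Kd^{2q}$ | $Kd^q$ |

### 5.2 Specific comments for each meta-learner

**T- and X-learners.** Their worst-case error has the order $p/(n\rho)$ suggested by Theorem 5.3 of Acharki et al. precisely when the first term of $\Psi$ dominates.

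**M- and DR-learners.** Inverse weighting spreads the cost of poor overlap over all $p$ coefficients. For $r_{\min}\asymp K^{-2}$, their worst-case asymptotic variance exceeds the minimax rate by a factor of order at least $\min(d,K)$. This comparison assumes a correct outcome model and does not account for their protection against misspecification.

## 6. Conclusion

We have determined how treatment frequency, overlap and dimension jointly govern CATE estimation in polynomial models. Selection can severely degrade only a small part of the Gram matrix, and least squares exploits this automatically. We have not tracked the dependence of the constants on $q$. For $q\ge2$, we leave open the exact rate under general dependent log-concave covariates.

---

Appendix A proves Theorem 5.3 and Proposition 5.6. Appendix B proves Theorem 5.5. Appendix C deduces Theorem 5.4.

## A. Error bounds for a general basis

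### A.1 Upper bound of Theorem 5.3

Constants here depend only on $\kappa$, and $\ell_i=\ell_i(\rho/4)$. The projected estimator has loss at most $16B^2$, so we may assume $n\ge C\Gamma$ with $C$ large. Note that $\Gamma\ge p/(2\rho)$.

Let $S_t=\sum_{i:T_i=t}f(X_i)f(X_i)^\top$. We prove that
$$\mathbb P\big(S_t\text{ is invertible and }\operatorname{tr}S_t^{-1}\le C\Gamma/n\big)\ge1-C\Gamma/n.\tag{2}$$
The conditional risk of OLS is at most $\sigma^2(\operatorname{tr}S_{t_k}^{-1}+\operatorname{tr}S_{t_0}^{-1})$, and projection does not increase the loss. So (2) gives both upper bounds.

#### Step 0. Set-up

Split the sample into two halves, for the analysis only. In the first half, units with $T=t$ have a covariate law $\nu$ with $d\nu/dQ\le1/\rho$. In the second half, if $r_{\min}>0$, keep each unit with $T=t$ with probability $r_{\min}/r(t,X)$. Each unit of this half is then kept with probability $r_{\min}$, and the kept covariates have law $Q$.

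Put $N=2\lfloor n\rho/16\rfloor$. If $r_{\min}>\rho\ell_1$, put $a=\lfloor nr_{\min}/8\rfloor$, and note that then $\Gamma\ge1/(2r_{\min})$. Otherwise put $a=0$. In both cases
$$a+N\ell_i\ge cn(r_{\min}+\rho\ell_i).\tag{3}$$

By Chebyshev's inequality, the halves supply at least $N$ and $a$ such units, except with probability $C\Gamma/n$. It therefore suffices to bound the inverse Gram matrix of independent feature vectors $y_1,\dots,y_N$ drawn under $\nu$ and $y'_1,\dots,y'_a$ drawn under $Q$.

#### Step 1. The contribution of the group

Let $S=\sum_{s\le N}y_sy_s^\top$. We show that, with probability at least $1-32p/N$,
$$\operatorname{tr}(aI+S)^{-1}\le32\sum_i(a+N\ell_i)^{-1}.\tag{4}$$
The use of the trace as a potential follows Batson et al. (2012) and Srivastava and Vershynin (2013). We prove (4) for any real $a>0$. The case $a=0$, where $\ell_1>0$, follows by letting $a\downarrow0$.

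For any $R\succeq0$ with eigenvalues $b_1\ge\dots\ge b_p$,
$$\nu\Big(|Rf|^2\ge\sum_ib_i^2\ell_i\Big)\ge\frac34.\tag{5}$$
Otherwise, conditioning $\nu$ on the complementary event gives $\nu'$ with $d\nu'/dQ\le4/\rho$ and $\operatorname{tr}(R^2G_{\nu'})<\sum_ib_i^2\lambda_i(\nu')$. This contradicts von Neumann's trace inequality.

Put
$$\delta=a/N,\qquad\Phi=\sum_i(\ell_i+\delta)^{-1},\qquad R_s=\Big(s\delta I+\sum_{u\le s}y_uy_u^\top\Big)^{-1}.$$
Call a step $s\in[N/2,N)$ *good* if $y_{s+1}$ satisfies the event in (5) for $R=R_s$, and $z_s:=y_{s+1}^\top R_sy_{s+1}\le1$.

By (5) and the Azuma–Hoeffding inequality, the first condition holds for at least $N/4$ steps, except with probability $e^{-N/16}\le16/N$.

For the second condition, $z_s/(1+z_s)$ is a ridge leverage among $s+1$ exchangeable points, whose leverages sum to at most $p$. Hence $\mathbb P(z_s>1)\le2p/(s+1)$. By Markov's inequality, at most $N/8$ steps violate the condition, except with probability $16p/N$. Outside these two exceptional events, at least $N/8$ steps are good.

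At a good step, adding $y_{s+1}y_{s+1}^\top$ alone lowers $\operatorname{tr}R_s$ by at least $\frac12\sum_ib_i^2\ell_i$, by the Sherman–Morrison formula. Adding $\delta I$ alone lowers it by at least $\frac\delta2\sum_ib_i^2$, since $b_i\le1/\delta$. By monotonicity and Cauchy–Schwarz,
$$\operatorname{tr}R_s-\operatorname{tr}R_{s+1}\ge\frac14\sum_ib_i^2(\ell_i+\delta)\ge\frac{(\operatorname{tr}R_s)^2}{4\Phi}.$$
The nondecreasing sequence $1/\operatorname{tr}R_s$ thus gains at least $1/(4\Phi)$ at each good step. This proves (4).

#### Step 2. The contribution of overlap

If $a=0$, then (3) and (4) give (2). Otherwise, we use the small-ball method of Mendelson (2015). Condition on $S$ satisfying (4) and put $\Lambda=aI+S$. By (3), $\operatorname{tr}\Lambda^{-1}\le C\Gamma/n\le\kappa^4/32$.

Let $\mathcal V=\{v:|v|=1,\ v^\top\Lambda v\le2a\}$ and $\chi(z)=\min\{1,(|z|/\kappa-1)_+\}$. Symmetrization and contraction give
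$$\mathbb E\sup_{v\in\mathcal V}\sum_{s\le a}\big[\mathbb E\chi(v^\top y_s')-\chi(v^\top y'_s)\big]\le\frac2\kappa\sqrt{2a}\sqrt{a\operatorname{tr}\Lambda^{-1}}\le\frac{\kappa a}2.$$
By the bounded differences inequality, the supremum is at most $\kappa a$, except with probability $e^{-\kappa^2a/2}\le C\Gamma/n$.

We have $\mathbb E\chi(v^\top y'_s)\ge2\kappa$ and $z^2\ge\kappa^2\chi(z)$. Hence $\sum_s(v^\top y_s')^2\ge\kappa^3a\ge\kappa^3v^\top\Lambda v/2$ on $\mathcal V$. Unit vectors outside $\mathcal V$ satisfy $v^\top Sv\ge v^\top\Lambda v/2$. Therefore $S_t\succeq\kappa^3\Lambda/2$, and (2) follows. ∎

### A.2 Lower bound of Theorem 5.3

Fix $i\le p$ and $\nu$ with $d\nu/dQ\le1/\rho$. Define
$$r(t_0,x)=r_{\min}+(\rho-r_{\min})\frac{d\nu}{dQ}(x),\qquad r(t_k,x)=\frac{1-r(t_0,x)}K\quad(k\ge1).\tag{6}$$
Then $\mathbb P(T=t_0)=\rho$ and $\mathbb P(T=t_k)=(1-\rho)/K\ge\rho$. Also $r(t_0,x)\le1+r_{\min}-r_{\min}/\rho\le1-Kr_{\min}$. So Assumption 3.2 holds.

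Let $v_1,\dots,v_i$ be the first $i$ orthonormal eigenvectors of $G_\nu$. Put
$$g=r_{\min}+\rho\lambda_i(\nu),\qquad\delta^2=\min\{B^2/i,\ \sigma^2/(4ng)\}.$$
For $\omega\in\{\pm1\}^i$, take $\beta_{t_0}=\delta\sum_s\omega_sv_s$, all other $\beta_t=0$, and independent $\mathcal N(0,\sigma^2)$ noise. Then $\tau_k=-\mu_{t_0}$ for every $k$.

Flipping one sign changes the law of the sample by at most $2n\delta^2g/\sigma^2\le1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. By Assouad's argument, the risk for each $\tau_k$, averaged over $\omega$, is at least $i\delta^2/4$. Optimizing over $\nu$ and $i$ completes the proof. ∎

### A.3 Proof of Proposition 5.6

For the M- and DR-learners, $\tau_k=\mathbb E[Z_k\mid X]$. Thus $\mathbb E(Z_k-\tau_k)^2$ is at most $\mathbb E[w_k^2Y^2]$ and $\mathbb E[w_k^2(Y-\hat\mu_T)^2]$, respectively. Conditioning on $X$ gives the first two bounds. The third follows from
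$$Z^X_k-\tau_k=\pm(Y-\mu_T)-e_{t_0}+\mathbf 1\{T\ne t_k\}(e_{t_k}+e_T).$$

For the last claim, choose a set $E$ of probability $\rho\le1/2$ on which $|f|$ is smallest. Use (6) with $\nu=Q(\cdot\mid E)$ and noise variance $\sigma^2$. Then
$$\operatorname{tr}\mathbf C\ge\sigma^2\,\mathbb E\frac{|f|^2}{r(t_0,X)}\ge\frac{\sigma^2}{r_{\min}}\mathbb E\big[|f|^2\mathbf 1_{E^c}\big]\ge\frac{\sigma^2p}{2r_{\min}}.\qquad∎$$

## B. Proof of the spectral inequality

By affine invariance, we take $X$ centred and isotropic, with independent coordinates when $q\ge2$. Constants depend only on $q$ and on any displayed subscript. We use five published facts.

- **(F1)** A polynomial $P\neq0$ of degree at most $q$ in a log-concave vector satisfies $\mathbb P(|P|\le\varepsilon\|P\|)\le C\varepsilon^{1/q}$ and $\|P\|_{L^s}\le C_s\|P\|_{L^1}$ (Carbery and Wright, 2001). The moment bound extends to vector-valued $P$ by considering $|P|^2$.
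- **(F2)** Every $m$-dimensional marginal of an isotropic log-concave vector has density at most $C^m$ (Klartag and Lehec, 2025). For $m=1$ the bound is $1$ (Lovász and Vempala, 2007).
- **(F3)** For finitely many $v_i\in\mathbb R^D$, there are weights $s_i\ge0$, at most $4D$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum s_iv_iv_i^\top\preceq9\sum v_iv_i^\top$ (Batson et al., 2012).
- **(F4)** Trigonometric polynomials of total degree at most $q$, on a torus of any dimension, satisfy $\|\cdot\|_{L^4}\le C\|\cdot\|_{L^2}$ (Weissler, 1980, and tensorization). Minkowski's inequality extends this to vector values.
- **(F5)** If a smooth real function satisfies $|g^{(l)}|\ge b$ on an interval, then $\{|g|\le\varepsilon\}$ has measure at most $C_l(\varepsilon/b)^{1/l}$ in that interval (Carbery et al., 1999).

### B.1 Small contractions force low rank

Call a random vector $Z$ *$(m,\pi,\lambda)$-spread* if $\mathbb E[ZZ^\top\mid Z\in E]$ has at most $m$ eigenvalues below $\lambda$ whenever $\mathbb P(Z\in E)\ge\pi$.

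**Lemma B.1.** *Suppose all $m$-dimensional marginal densities of $Z$ are at most $L^m$. Conditionally on any event of probability at least $\pi$, the second-moment matrix of $Z$ has fewer than $m$ eigenvalues below $c\pi^{2/m}/L^2$.*

*Proof.* Suppose $m$ eigenvalues are below $\lambda$. By Markov's inequality, the projection of $Z$ onto their eigenvectors lies in the ball of radius $\sqrt{2m\lambda}$ with probability at least $\pi/2$. This ball has volume at most $(C\lambda)^{m/2}$. Hence $\pi/2\le L^m(C\lambda)^{m/2}$. ∎

For a tensor $A$, let $A[Z_S]$ denote its contraction with $Z_a$ in each slot $a\in S$.

**Lemma B.2.** *Let $E_1,\dots,E_l$ be Euclidean spaces of dimension at most $d$, with $l\le q$. Let $Z_a\in E_a$ be independent and $(m,\pi/2^l,\lambda)$-spread, with $m\ge1$. Let $A:E_1\otimes\dots\otimes E_l\to\mathbb R^N$ be linear and $1\le s\le l$. Suppose that, with probability at least $\pi$,*
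$$|A[Z_S]|^2\le\varepsilon\quad\text{for all }S\text{ of size }s.$$
*Then some subspace $F\subset\mathbb R^N$ satisfies*
$$\dim F\le Cm^{l-s+1}d^{s-1},\qquad|\Pi_{F^\perp}A|^2\le Cm^{l-s}\lambda^{-s}\varepsilon.$$

*Proof.* We construct bounds $k(l,s)$ on the dimension and $e(l,s)$ on the error by induction on $l$. There are two boundary cases.

- For $s=0$, the hypothesis is $|A|^2\le\varepsilon$. Take $k=0$ and $e=\varepsilon$.
- For $s=l+1$, there is no hypothesis. Taking $F$ to be the range of $A$ gives $k=d^l$ and $e=0$.

Let $1\le s\le l$. Let $E$ be the set of $z$ such that the event in the hypothesis has probability at least $\pi/2$ given $Z_1=z$. Then $\mathbb P(Z_1\in E)\ge\pi/2$. For $z\in E$, the tensor $A[z]$ satisfies the hypothesis with parameters $(l-1,s-1,\pi/2)$. Let $F_z$ be the resulting subspace.

Put $\Sigma=\mathbb E[Z_1Z_1^\top\mid Z_1\in E]$. Let $U$ be the span of its eigenvectors with eigenvalue below $\lambda$, so $\dim U\le m$. Apply Carathéodory's theorem and then (F3) to the vectors $(1,z)$, $z\in E$. This gives at most $8d$ points $z_i\in E$ and weights $w_i\ge0$ such that
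$$\sum w_i\le9,\qquad\sum w_iz_iz_i^\top\succeq\Sigma\succeq\lambda\Pi_{U^\perp}.$$

For $u$ in an orthonormal basis of $U$, the tensor $A[u]$ satisfies the hypothesis with parameters $(l-1,s,\pi)$. Let $F'_u$ be the resulting subspace.

Take $F=\sum_iF_{z_i}+\sum_uF'_u$. Then $|\Pi_{F^\perp}A|^2$ is the trace of the nonnegative quadratic form $z\mapsto|\Pi_{F^\perp}A[z]|^2$. Splitting this trace over $U^\perp$ and $U$ gives
$$k(l,s)\le8d\,k(l-1,s-1)+m\,k(l-1,s),$$
$$e(l,s)\le9\lambda^{-1}e(l-1,s-1)+m\,e(l-1,s).$$
These recursions imply the stated bounds. ∎

The next lemma is standard decoupling, as in Costello et al. (2006) and Bhaskara et al. (2019).

**Lemma B.3.** *Let $X=Y_0+Y_1+\dots+Y_l$ with independent summands. Let $Z_a=Y_a-Y_a'$, where the $Y'_a$ are independent copies. Let $P$ have degree at most $l$, and let $0\le j<l$. If $\mathbb P(|\nabla^jP(X)|\le t)\ge\pi$, then with probability at least $\pi^{2^l}$,*
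$$|\nabla^lP[Z_S]|\le2^lt\quad\text{for all }S\text{ of size }l-j.$$

*Proof.* Choosing $Y_a$ or $Y'_a$ for each $a\ge1$ gives $2^l$ points. By $l$ applications of Cauchy–Schwarz, all of them satisfy $|\nabla^jP|\le t$ with probability at least $\pi^{2^l}$. The iterated difference of $\nabla^jP$ in the directions $(Z_a)_{a\in S}$ equals $\nabla^lP[Z_S]$. ∎

### B.2 Proof of Theorem 5.5(a)

Fix $\nu$ with $d\nu/dQ\le1/\alpha$. The multilinear monomials of degree $q$ are orthonormal. They span a subspace of codimension $\binom{d+q}q-\binom dq\le Cd^{q-1}$. Intersect it with the span of the first $i$ eigenfunctions of $G_\nu$.

If the constant in (a) is large, the intersection has dimension $N\ge i/2$. Let $P=(P_1,\dots,P_N)$ be an orthonormal basis of it. Since $\int|P|^2d\nu\le N\lambda_i(\nu)$, Markov's inequality gives
$$Q\big(|P|^2\le2N\lambda_i(\nu)\big)\ge\alpha/2.$$

Assign the coordinates independently and uniformly to $q$ groups. Let $E_a$ be the coordinate subspace of group $a$, and let $A$ be the restriction of $\nabla^qP$ to $E_1\otimes\dots\otimes E_q$. The columns of $A$ are the coefficient vectors of the monomials with one variable in each group. The full coefficient matrix has orthonormal rows, so $\|A\|_{\rm op}\le1$. By averaging, we can fix a partition with $|A|^2\ge Nq!/q^q$.

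Apply Lemma B.3 with $Y_0=0$, $Y_a=\Pi_{E_a}X$ and $j=0$. By (F2) and Lemma B.1, Lemma B.2 then applies with $l=s=q$, $\pi=(\alpha/2)^{2^q}$ and $\lambda=c\alpha^{C/m}$. Since $|\Pi_FA|^2\le\dim F$, it gives
$$Nq!/q^q-Cm\,d^{q-1}\le|\Pi_{F^\perp}A|^2\le C\alpha^{-C/m}N\lambda_i(\nu).$$
The left side is at least $cN$ when the constant in (a) is large enough. ∎

### B.3 Proof of Theorem 5.5(b)

The bound on $\ell_1$ follows from (F1) and Markov's inequality. Fix $1\le j<q$, so that the coordinates are independent. Write $JP=(\partial_IP)_I$, where $I$ ranges over ordered tuples of coordinates of length $0,\dots,j$.

#### Step 0. Set-up

*Orthogonal polynomials.* Each coordinate has density $\varphi_i\le1$ and uniformly bounded moments. Its $L^2$ norm on polynomials of degree at most $q$ is therefore uniformly equivalent to the coefficient norm. Let $P_l$ be the degree-$l$ part of $P$ in the product orthonormal basis. For vector-valued $P$,
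$$\|\nabla^lP\|\le C\|P\|,\qquad\text{and}\qquad\|P_l\|\le C|\nabla^lP|\ \text{ if }\deg P\le l.\tag{7}$$
For the first bound, let $\mathbb E_i$ average over coordinate $i$. Use $\|\partial_iP\|\le C\|P-\mathbb E_iP\|$ and $\sum_i\|P-\mathbb E_iP\|^2\le q\|P\|^2$, then iterate. The second bound holds because the leading coefficients of the orthonormal polynomials are bounded below. See Glazer and Mikulincer (2022) for comparisons of this kind.

*Uniform mixtures.* Given $X$, draw independent levels $L_i$ uniformly on $(0,\varphi_i(X_i))$. The set $\{\varphi_i>L_i\}$ is an interval, with centre $c_i$ and half-length $h_i$. Given the levels, $X_i=c_i+h_iU_i$ with independent $U_i$ uniform on $[-1,1]$. The density of $L_i$ equals $2h_i$ and is supported in $[0,1]$. Therefore
$$\mathbb P(2h_i<u)\le u,\qquad\mathbb Eh_i^4\le5\,\mathbb EX_i^4\le C.$$

*Rare coordinates.* Let $\theta_i\ge0$ with $\sum\theta_i\le1$. Let $\mathcal B$ contain each index independently with probability at most $u$, and put $\mathcal B'=\{i\in\mathcal B:\theta_i\le\sqrt u\}$. For $m\ge3$, except with probability $u^{m/2}$,
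$$\#(\mathcal B\setminus\mathcal B')\le m,\qquad\sum_{i\in\mathcal B'}\theta_i\le m\sqrt u.\tag{8}$$
Indeed, $\sum_{i\in\mathcal B}\min(1,\theta_i/\sqrt u)$ has mean at most $\sqrt u$. By Chernoff's bound it exceeds $m$ with probability at most $(e\sqrt u/m)^m$.

#### Step 1. The derivatives are rarely all small

**Lemma B.4.** *Let $s\ge1$. Let $P:\mathbb R^d\to\mathbb R^N$ have degree at most $q$, with $\mathbb EPP^\top=I/N$ and $N\ge C_sd^{q-j-1}$. Then $\mathbb P(|JP|\le t)\le C_st^s$ for all $t>0$.*

*Proof.* Put $\delta=1/(2q(q+1))$. We first prove the following.

**Claim.** Suppose $\deg P\le l\le q$, $\|P\|\le1$ and $\mathbb P(|JP|\le t)\ge t^s$, where $t$ is small in terms of $s$ and $q$. Then some orthogonal projection $\Pi$ of corank at most $C_sd^{q-j-1}$ satisfies $\|\Pi P_l\|\le t^{\delta/5}$.

Let $A=\nabla^lP$, a constant tensor with $|A|\le C$. If $l\le j$, then $|A|\le t$, and $\Pi=I$ works by (7).

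Suppose $l>j$. Set
$$u=t^\delta,\qquad M=\lceil1/u\rceil,\qquad\pi=(t^s/2)^{2^l},\qquad\mathcal B=\{i:2h_i<u\}.$$
Let $\theta_i=c\sum_{I\ni i}|A_I|^2$, with $c$ chosen so that $\sum\theta_i\le1$. Choose $m=m(s,q)\ge3$ so large that $u^{m/2}\le t^s/2$ and $(\pi/2^l)^{2/m}\ge u$ for $t\le1/2$. We can then fix levels for which (8) holds and $\mathbb P(|JP|\le t\mid L)\ge t^s/2$. We work conditionally on these levels.

For $i\notin\mathcal B$, let $D_{a,i}$ be the $a$th base-$M$ digit of $(1+U_i)/2$. For $1\le a\le l$, put $Y_{a,i}=2h_iM^{-a}D_{a,i}$ if $i\notin\mathcal B$, and $Y_{a,i}=0$ otherwise. The vectors $Y_1,\dots,Y_l$ and $Y_0=X-\sum_aY_a$ are independent.

Let $\Delta=D_a-D_a'$, and let $\xi$ be independent and uniform on $[-\frac12,\frac12]^{\mathcal B^c}$. Since $D_a+\xi$ is uniform on a cube of side $M$, (F2) bounds the $m$-dimensional marginal densities of $\Delta+\xi$ by $(C/M)^m$.

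Condition on any event that is determined by $\Delta$ and has probability at least $\pi/2^l$. The conditional second-moment matrices of $\Delta+\xi$ and $\Delta$ differ by $I/12$. By Lemma B.1, all but $m$ eigenvalues of the latter are at least $cM^2u-1/12\ge1$.

Let $H$ be the complement of $\mathcal B'$. By (8), $H$ contains at most $m$ indices of $\mathcal B$. It follows that $Z_a=Y_a-Y_a'$ is $(2m,\pi/2^l,cu^{2q+2})$-spread in $\mathbb R^H$.

Apply Lemma B.3, and then Lemma B.2 with contractions of size $l-j$ to the restriction $A_H$ of $A$ to $(\mathbb R^H)^{\otimes l}$. We obtain $\Pi$ of corank at most $C_sd^{l-j-1}$ with
$$|\Pi A_H|^2\le C_st^2u^{-q(2q+2)}=C_st.$$
By (8), the remaining entries of $A$ have squared norm at most $C_s\sqrt u$. By (7), $\|\Pi P_l\|\le C_su^{1/4}\le t^{\delta/5}$. This proves the claim.

We now iterate. The polynomial $P'=\Pi(P-P_l)$ has degree at most $l-1$ and norm at most $1$. By (7) and (F1), $\|J\Pi P_l\|_{L^b}\le C_bt^{\delta/5}$ for every $b$. With $t'=t^{\delta/10}$, Markov's inequality for large $b$ gives
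$$\mathbb P(|JP'|\le t')\ge t^s/2\ge(t')^{s'},\qquad s'=10(s+1)/\delta.$$
So the claim applies to $P'$, with $t'$ and $s'$.

Suppose the polynomial of the lemma satisfies $\mathbb P(|JP|\le t)\ge t^s$ for some $t$ that is small enough in terms of $s$ and $q$. Applying the claim for $l=q,\dots,0$ gives projections $\Pi_q,\dots,\Pi_0$. Their product $R=\Pi_0\cdots\Pi_q$ satisfies $\|RP_l\|\le t^c$ for every $l$. Hence $\|RP\|^2<1/2$.

On the other hand, $R$ is the identity on a subspace of codimension at most $C_sd^{q-j-1}\le N/2$. Hence $\|RP\|^2=|R|^2/N\ge1/2$, a contradiction. ∎

#### Step 2. From derivatives to values

The next lemma adapts the Gaussian rotation argument of Kane (2012). For a general coordinate, a rotation slows down near the boundary of the support. We compensate with a second, reflected motion.

**Lemma B.5.** *Let $P$ be vector-valued of degree at most $q$, with $\|P\|\le1$. Suppose $\mathbb P(|JP|\le t)\le Ct^{140(q+1)}$ for all $t>0$. Then $\mathbb P(|P|\le\varepsilon)\le C'\varepsilon^{1/j}$ for all $\varepsilon>0$.*

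*Proof.* Let $b_I=\|\partial_IP\|^2$ for tuples $I$ of length at most $j$. By (7), we can put $\theta_i=c\sum_{I\ni i}b_I$ with $\sum\theta_i\le1$. Let $F_i$ be the distribution function of $X_i$. Define
$$\psi_i=\min(F_i,1-F_i),\qquad\omega_i(x)=\max\{\theta_i,\psi_i(x_i)\},\qquad W^2=\sum_I\omega_I^2|\partial_IP|^2,$$
where $\omega_I=\prod_{i\in I}\omega_i$, counted with multiplicity. Each $\omega_i$ is $1$-Lipschitz and at most $1$.

*(i) Negative moments of $W$.* Let $u$ be small and $\mathcal B=\{i:\psi_i(X_i)<u/2\}$. Outside $\mathcal B'$ we have $\omega_i\ge u/2$. By (F1) and the triangle inequality, every moment of $\Xi=\sum_{I:b_I>0}|\partial_IP|^4/b_I$ is bounded.

Take $m=14(q+1)$. Except with probability $Cu^{7(q+1)}$, the following all hold: (8), $\Xi\le u^{-1/4}$, and $|JP|^2\ge u^{1/10}$. On this event, Cauchy–Schwarz gives
$$\sum_{I\cap\mathcal B'\ne\emptyset}|\partial_IP|^2\le\Big(\Xi\sum_{I\cap\mathcal B'\ne\emptyset}b_I\Big)^{1/2}\le Cu^{1/8}.$$
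Thus $W^2\ge(u/2)^{2q}(u^{1/10}-Cu^{1/8})\ge u^{2q+2}$. We conclude that $\mathbb P(W<v)\le Cv^7$, and so $\mathbb EW^{-6}\le C$.

*(ii) A stationary motion.* Let the $\zeta_i$ be cosines of independent uniform angles. For each $i$, an independent fair coin selects one of two motions:

- rotation: $U_i(t)=U_i\cos t+\zeta_i\sqrt{1-U_i^2}\,\sin t$;
- reflection: $U_i(t)=U_i+\theta_i\zeta_it$, reflected at $\pm1$.

The first is stationary because $(U_i,\zeta_i\sqrt{1-U_i^2})$ are two coordinates of a uniform point on the sphere $S^2$. The second is stationary because $\zeta_i$ is symmetric. Hence $X_i(t)=c_i+h_iU_i(t)$ defines a stationary process with marginal law $Q$.

The initial velocity of coordinate $i$ is $\gamma_i\zeta_i$, where $\gamma_i=h_i\sqrt{1-U_i^2}$ or $\gamma_i=h_i\theta_i$. During $[0,1]$, coordinate $i$ reflects at most once, with probability at most $\theta_i$. By independence, the total number $\mathcal N$ of reflections satisfies $\mathbb E(1+\mathcal N)^2\le5$.

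*(iii) Derivatives along the motion.* Let $g(t)=P(X(t))$. We claim that
$$\mathbb P\Big(\max_{0\le l\le j}|g^{(l)}(0)|\ge cW(X)\ \Big|\ X\Big)\ge c.\tag{9}$$

Suppose $\varphi_i(x+v)\le\varphi_i(x)/2$, where $v>0$ and $\varphi_i(x)>0$. Log-concavity gives $\varphi_i(x+y)\le2^{-y/v}$ for $y\ge v$. Integrating gives $1-F_i(x)\le2v$. The same argument applies on the left.

Hence, when $L_i\le\varphi_i(X_i)/2$, the level interval extends at least $F_i(X_i)/2$ to the left of $X_i$ and at least $(1-F_i(X_i))/2$ to the right. In that case
$$h_i\ge1/4,\qquad h_i\sqrt{1-U_i^2}\ge\psi_i(X_i)/2.$$
Given $X$, the events $\{\gamma_i\ge\omega_i/4\}$ are therefore independent, each with probability at least $1/4$.

Consider the part of $W^2$ coming from tuples all of whose indices satisfy these events. It lies in $[0,W^2]$ and has conditional mean at least $4^{-j}W^2$. Thus, with conditional probability at least $c$,
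$$\sum_I\gamma_I^2|\partial_IP(X)|^2\ge cW(X)^2.\tag{10}$$

Now condition on everything except $\zeta$. Every derivative of $X_i(t)$ at $0$ is affine in $\zeta_i$. By the chain rule, $g^{(l)}(0)$ is a polynomial in $\zeta$ of degree at most $l$, whose degree-$l$ part is $\nabla^lP(X)[(\gamma_i\zeta_i)_i^{\otimes l}]$. Expand it in products of Chebyshev polynomials and keep only the terms of degree $l$. This gives
$$\mathbb E_\zeta|g^{(l)}(0)|^2\ge c\sum_{I\text{ of length }l}\gamma_I^2|\partial_IP(X)|^2.$$
Together with (10), (F4) and the Paley–Zygmund inequality, this proves (9).

*(iv) The minimum of $W$ along the motion.* Let $W_*=\min_{0\le t\le1}W(X(t))$. The function $t\mapsto W(X(t))$ is Lipschitz, and $|\dot X_i|\le h_i$. By stationarity and the orthogonality of the $\zeta_i$,
$$\mathbb E\int_0^1\dot W^2dt\le C\sum_I\Big(\sum_{i\in I}\mathbb E\,h_i^2|\partial_IP|^2+\sum_{i=1}^d\mathbb E\,h_i^2|\partial_i\partial_IP|^2\Big)\le C.$$
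The last step uses Cauchy–Schwarz, $\mathbb Eh_i^4\le C$, (F1) and (7).

For $v>0$,
$$(W_*+v)^{-2}\le W(X)^{-2}+2\int_0^1|\dot W|\,W^{-3}dt.$$
Take expectations, use (i) and Cauchy–Schwarz, and let $v\downarrow0$. We obtain $\mathbb EW_*^{-2}\le C$.

*(v) The sublevel set.* Let $\mathcal G$ be the set of $t\in[0,1]$ at which $|g(t)|\le\varepsilon$ and $\max_{l\le j}|g^{(l)}(t)|\ge cW(X(t))$. By (9) and stationarity,
$$c\,\mathbb P(|P|\le\varepsilon)\le\mathbb E\operatorname{Leb}(\mathcal G).$$

Between reflections, the coordinates of $g$ lie in the space $\mathcal E$ of polynomials of degree at most $q$ in $(t,\cos t,\sin t)$. This space of entire functions is finite-dimensional, closed under differentiation, and contains the constants. By compactness and Hurwitz's theorem, its nonzero members have at most $C$ zeros in $[0,1]$.

On each such piece, $g$ takes values in a subspace of dimension at most $\dim\mathcal E$. In an orthonormal basis of that subspace, $|g^{(l)}|\ge b$ forces some coordinate of $g^{(l)}$ to have modulus at least $cb$. For each coordinate, this happens on at most $C$ intervals. Applying (F5) for $1\le l\le j$ gives
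$$\operatorname{Leb}(\mathcal G)\le C(1+\mathcal N)(\varepsilon/W_*)^{1/j}$$
when $\varepsilon<cW_*$, since the case $l=0$ is then excluded. When $\varepsilon\ge cW_*$, the same bound is trivial. Taking expectations and using (ii), (iv) and Cauchy–Schwarz proves the lemma. ∎

#### Step 3. Obtaining the eigenvalue bound

Let $d\nu/dQ\le1/\alpha$ and $i\ge Cd^{q-j-1}$. Let $P$ consist of the first $i$ orthonormal eigenfunctions of $G_\nu$, divided by $\sqrt i$. Then $\int|P|^2d\nu\le\lambda_i(\nu)$. Markov's inequality and Lemmas B.4 and B.5 give
$$\alpha/2\le Q\big(|P|^2\le2\lambda_i(\nu)\big)\le C\lambda_i(\nu)^{1/(2j)}.\qquad∎$$

### B.4 Proof of Theorem 5.5(c)

Put $\varepsilon=4\alpha^{1/m}$. If $\varepsilon>1$, the claims follow from $\ell_i\le1$, so assume $\varepsilon\le1$.

The first $m$ coordinates $X_{\le m}$ lie in the ball of radius $2\sqrt m$ with probability at least $3/4$. This ball is covered by at most $(3/\varepsilon)^m$ balls of radius $2\varepsilon\sqrt m$. One of them, with centre $x_0$, has probability at least $\alpha$. Let $\nu$ be $Q$ conditioned on $X_{\le m}$ lying in that ball.

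The second-moment matrix of $x_{\le m}-x_0$ under $\nu$ has trace at most $4\varepsilon^2m$. It is therefore at most $8\varepsilon^2$ on a subspace $E$ of dimension at least $m/2$.

Consider the polynomials $\langle x_{\le m}-x_0,G(x_{>m})\rangle$, where $G$ is $E$-valued of degree at most $q-1$. Their second moments are at most $8\varepsilon^2\|G\|^2$ under $\nu$, and at least $\|G\|^2$ under $Q$. This uses independence only when $q\ge2$, since $G$ is constant for $q=1$. They form a space of dimension at least
$$\frac m2\binom{d-m+q-1}{q-1}\ge cm\,d^{q-1}.$$
The min–max principle gives the first claim.

For the second claim, take $m=1$ and the polynomials $(x_1-x_0)^jG(x_{>1})$ with $\deg G\le q-j$. They form a space of dimension at least $cd^{q-j}$. Their second moments are at most $(2\varepsilon)^{2j}\|G\|^2$ under $\nu$, and at least $\|G\|^2$ under $Q$. ∎

## C. Proof of Theorem 5.4

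By (F1), $\kappa$ can be chosen to depend only on $q$. By Theorem 5.3, it suffices to prove $\Gamma\le C\Psi$ and $\Gamma_-\ge c\Psi$.

#### Step 1. The upper bound

By Theorem 5.5(b), the indices $i<Cd^{q-1}$ contribute to $\Gamma$ at most
$$C\sum_{j=1}^q\frac{d^{q-j}}{\max(r_{\min},\rho^{2j+1})}\le C\Psi.$$

Group the other indices by $m=\lfloor i/(Cd^{q-1})\rfloor$. There are at most $Cd$ groups, each of size at most $Cd^{q-1}$. Put $a=C\log(e/\rho)$ and $b=\log(e/\eta)\ge1$. Part (a) of Theorem 5.5, and part (b) with exponent $2$, give
$$r_{\min}+\rho\ell_i(\rho/4)\ge c\rho\max(\eta,e^{-a/m}).$$
Moreover,
$$\sum_{m\le Cd}\min(e^b,e^{a/m})\le Cd+\int_1^be^y\,\frac ay\,dy\le Cd+\frac{Ca}{b\eta}.$$
The same sum is also at most $Cd/\eta$, hence at most $C(d+m_*/\eta)$. These indices therefore contribute at most $Cd^{q-1}(d+m_*/\eta)/\rho\le C\Psi$.

#### Step 2. The lower bound

Taking $i=p$ gives $\Gamma_-\ge p/(2\rho)\ge cd^q/\rho$. The second part of Theorem 5.5(c) gives
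$$\Gamma_-\ge\frac{cd^{q-j}}{\max(r_{\min},\rho^{2j+1})}\qquad(1\le j\le q).$$

Finally, take $m=\lceil m_*/2\rceil$. Then $m\le(d+1)/2$ and $m\le2m_*$, so $\rho^{2/m}\le\rho^{1/m_*}\le e\eta$. The first part of Theorem 5.5(c) gives
$$\Gamma_-\ge\frac{cm_*d^{q-1}}{\rho\eta}=\frac{cm_*d^{q-1}}{\max(r_{\min},\rho^3)}.$$
Each of the $q+1$ terms of $\Psi$ is thus at most $C\Gamma_-$. ∎
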